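# Functional Regression with Response-Dependent Reconstruction: Shortest Confidence Intervals and an Isoperimetric Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified intervals for regression on reconstructed curves assume that the reconstruction does not use the responses. Under Hölder smoothness $\beta$, an error tolerance $\delta$ then contributes a term of order $\delta^\beta$. We determine the shortest interval when the reconstruction may depend on the responses in any way. For every design on a separable Hilbert space, the minimax half-width is asymptotic to the value of a convex problem that balances bias, standard error, and a boundary measure of the weights. No density or small-ball rate is assumed. For Gaussian curves of infinite rank, the boundary term becomes a Fisher information and the sample size becomes an entropy constraint. With Brownian curves, Lipschitz constant $L$, noise scale $\sigma$, and the zero curve as target, the half-width that remains with unlimited data is asymptotic to $cL^{3/4}(\sigma\delta)^{1/4}$, where $c\approx1.175$ is explicit. We also give an interval with finite-sample coverage for every design, and optimal threshold weights for curves of finite rank.

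**Keywords:** functional regression; reconstructed curves; differential measurement error; confidence intervals; isoperimetry; Gaussian measures

**MSC:** 62G08; 62R10; 62G15; 62C20

## 1. Introduction

The curves that enter a functional regression estimator are usually reconstructions. Bouabsa and Alshahrani [1] give two kinds of guarantee when the reconstruction error is at most $\delta$. Their rank certificates bound the change in a fitted value and hold for any responses. Their confidence intervals use the threshold weights of Anava and Levy [2], cover the regression function itself, and have a floor of order $\delta^\beta$.

The intervals require the response errors to remain centered and independent given the reconstructed curves. This can fail for partial least squares, supervised encoders, and imputation from a joint model of curve and outcome, which produce differential measurement error [3]. We ask the question that lies between the two guarantees: *how short can an interval be when the tolerance is all that is known about the reconstruction?*

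A reconstruction that sees the responses can move curves with large responses into a neighborhood and curves with small responses out of it. The resulting error is governed by the design mass near the boundary of the neighborhood, relative to the mass inside. This ratio is particularly large in infinite dimension. We prove that no procedure avoids this cost, and we determine it with its exact constant.

For exactly observed curves, Mas [4] and Meister [5] obtain logarithmic lower bounds and rates. Forzani et al. [6] transfer rates to discretized curves. Optimal weights under a bias bound go back to Sacks and Ylvisaker [7]. The duality between linear procedures and hardest two-point problems is developed by Donoho [8], Juditsky and Nemirovski [9], and Armstrong and Kolesár [10]. We follow that strategy, with a transport of the predictors added to the least favorable pair.

The closest contamination results are those of Chao and Dobriban [11]. They find exact risks for location estimation and linear prediction, and the rate $n^{-\beta/(2\beta+d)}\vee\delta^{\beta/(\beta+1+d/r)}$ for a density on $\mathbb R^d$ under Wasserstein-$r$ contamination. Taking $r=\infty$ suggests the exponent $\beta/(\beta+1)$ for curves of finite rank, and we claim no novelty for that exponent. Peng and Yang [12] perturb the test input, whereas Li and Neykov [13] allow a fraction of the sample to be replaced. We borrow two ideas from adversarial classification: coupling the class-conditional laws [14,15], and measuring robustness by a nonlocal perimeter [16]. Table 1 states what is added here.

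**Table 1.** Principal results and the closest earlier work.

| Result | Closest earlier work | Addition |
|---|---|---|
| Theorem 1 | Certified intervals [1] | Coverage under response-dependent reconstruction |
| Theorem 2 | Two-point duality [8–10]; Euclidean rates [11] | Exact asymptotic half-width, uniformly over designs |
| Theorem 3, Corollary 2 | Rates for exact curves [4,5] | Exact floor for every nondegenerate Gaussian design; new exponents |
| Theorem 4 | Threshold weights [1,2,7] | A corrected bias allowance that restores optimality |

Section 2 defines the model, and Section 3 gives the observable interval. Section 4 proves the minimax formula. Sections 5 and 6 evaluate it for Gaussian and finite-rank curves. Sections 7 and 8 discuss its scope and conclude.

## 2. Model, Reconstruction, and Weight Brackets

Fix a target $x$ in a separable Hilbert space $\mathcal H$. The latent pairs $(X_i,Y_i)$, $i\le n$, are independent and identically distributed. The *design* $\mu$ is the law of $Z_i=X_i-x$. Put $\theta=m(x)$ and $b(z)=L\|z\|^\beta$, with $0<\beta\le1$. For all $z\in\mathcal H$ and $s\in\mathbb R$, assume

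$$Y_i=m(X_i)+\varepsilon_i,\qquad |m(x+z)-\theta|\le b(z),\qquad \mathbb E(e^{s\varepsilon_i}\mid X_i)\le e^{\sigma^2s^2/2}.\tag{1}$$

We observe $Y_i$ and $\widetilde Z_i=\widetilde X_i-\tilde x$, where

$$\|\widetilde Z_i-Z_i\|\le\delta\quad\text{for every }i.\tag{2}$$

As in [1], the tolerance $\delta>0$ includes the target error. The joint law of the reconstructions and the latent sample is otherwise unrestricted. Let $\mathcal P$ contain all laws with design $\mu$ that satisfy (1) and (2).

The *minimax half-width* $R_n$ is the infimum of the numbers $r$ for which some estimator $T$ satisfies

$$P(T-\theta>r)\le\alpha/2,\qquad P(T-\theta<-r)\le\alpha/2\qquad\text{for all }P\in\mathcal P.$$

Since observations can be discarded, $R_n$ decreases to a limit $R_\infty$, which we call the *floor*.

The constants $L,\sigma>0$, $\beta$, and $\alpha\in(0,1)$ are fixed. In proofs we rescale so that $\sigma=1$. Unmarked integrals and $\|\cdot\|_2$ refer to $\mu$. We write

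$$f^{[s]}(z)=\sup_{\|y\|\le s}f(z+y),\qquad E^s=\{z:\operatorname{dist}(z,E)\le s\}.$$

A *$\delta$-bracket* is a pair of nonnegative bounded Lipschitz functions satisfying

$$f(z)\le g(z')\quad\text{whenever }\|z-z'\|\le2\delta.\tag{3}$$

It confines the observable weight $f^{[\delta]}(\widetilde Z_i)$ to the interval $[f(Z_i),g(Z_i)]$. With $\psi=(f+g)/2$ and $a=(g-f)/2$, define

$$A(f,g)=\frac{\int\psi b+\sigma\int a+\rho\|\psi\|_2}{\int\psi},\qquad \tau(\mu,\delta,\rho)=\inf_{\int\psi>0}A(f,g).\tag{4}$$

Set $\zeta=\Phi^{-1}(1-\alpha/2)$, $\rho_n=\sigma\zeta/\sqrt n$, and $\tau_n=\tau(\mu,\delta,\rho_n)$.

A sequence of triples $(n,\mu,\delta)$ is *admissible* if $\delta\to0$ and $\tau_n\to0$. If $\mu$ is fixed and its support contains the origin, then $n\to\infty$ and $\delta\to0$ suffice. To see this, take $g=f^{[2\delta]}$ with a fixed $f$ supported near the origin.

**Lemma 1 (Localization and truncation).** *Fix $0<\eta<1$. Consider a sequence with $\rho>0$, $\delta\to0$, and $t\to0$, and brackets with $\int\psi>0$ such that*

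$$\int\psi\,(b\wedge\eta)+\sigma\int a+\rho\|\psi\|_2\le t\int\psi.$$

*Then there are eventually brackets with $\int\psi=1$, $g=0$ on $\{b>\eta\}$, $g\le2t^{3/2}/\rho^2$, and $A(f,g)\le(1+o(1))t$.*

**Proof.** Normalize $\int\psi=1$. Let $h=(\eta/L)^{1/\beta}$ and $B=t^{3/2}/\rho^2$, and assume $\delta\le h/4$. Let $\chi$ equal one below $h/2$, vanish above $3h/4$, and be linear between these points. Then

$$f'=\{f\chi(\|z\|+\delta)\}\wedge B,\qquad g'=\{g\chi(\|z\|-\delta)\}\wedge B$$

form a bracket supported in $\{b\le\eta\}$, with $\psi'\le\psi$.

Both cutoffs equal one outside $D=\{\|z\|>h/4\}$. On $D$ we have $b\wedge\eta\ge\eta/4$, so $\int_D\psi\le4t/\eta$. Hence

$$\int a'\le\int a+\frac{4\delta}{h}\int_D\psi=\int a+o(t).$$

Moreover, $(g-B)_+\le g^2/(4B)\le\psi^2/B$ and $\|\psi\|_2\le t/\rho$. Thus $\int\psi'\ge1-4t/\eta-t^{1/2}$. Renormalizing proves the claim. □

Suppose that $\delta\to0$ and $\tau=\tau(\mu,\delta,\rho)\to0$, with $\rho\asymp n^{-1/2}$. Letting $\eta$ decrease slowly in Lemma 1 gives *regular brackets*, which satisfy

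$$\int\psi=1,\qquad \sup_{\{g>0\}}b\to0,\qquad \sup g=O(n\tau^{3/2}),\qquad A(f,g)\sim\tau.$$

Because $\int a=O(\tau)$, they also satisfy

$$\int ab=o(\tau),\qquad \rho\|a\|_2=O(\tau^{5/4}).\tag{5}$$

Let $0\le V\le g$ with $\int V=O(\tau)$, and let $(Z_i,\xi_i)$ be independent and identically distributed with $\mathbb E(\xi_i^2\mid Z_i)=O(1)$ on $\{V>0\}$. Then

$$\frac1n\sum_iV(Z_i)\xi_i=\mathbb E\{V(Z_1)\xi_1\}+o_p(\tau),\tag{6}$$

since the variance is $O(\tau^{5/2})$. Every use of (6) below is uniform over $\mathcal P$.

For Lipschitz $\phi$, define $|\nabla\phi|(z)=\limsup_{z'\to z}\{\phi(z')-\phi(z)\}_+/\|z'-z\|$. This bounds the norm of the gradient along any finite-dimensional subspace, wherever that gradient exists. The next lemma is related to the comparison of perimeter and Minkowski content in [17].

**Lemma 2 (Gradient form).** *Along an admissible sequence there are bounded Lipschitz functions $\phi\ge0$, with $\int\phi=1$ and supports shrinking to the origin, such that*

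$$\int\phi b+\sigma\delta\int|\nabla\phi|+\rho_n\|\phi\|_2\le(1+o(1))\tau_n.$$

**Proof.** Take regular brackets and put $\phi=(2\delta)^{-1}\int_0^{2\delta}f^{[s]}\,ds$. Then $f\le\phi\le g$. If $\|z'-z\|=h$, then $f^{[s]}(z')\le f^{[s+h]}(z)$. Integration gives

$$2\delta\{\phi(z')-\phi(z)\}\le h\{f^{[2\delta+h]}(z)-f(z)\}.$$

Letting $h\to0$ shows that $\delta|\nabla\phi|\le a$. Since $|\phi-\psi|\le a$, we have $\int\phi\to1$. Apply (5) and normalize. □

## 3. An Observable Certificate

Choose a bounded Lipschitz function $\phi\ge0$ without using the sample. Let $l_i$ and $u_i$ be its infimum and supremum over the ball of radius $\delta$ about $\widetilde Z_i$. With $c_\alpha=\sigma\sqrt{2\log(2/\alpha)}$, put

$$T=\frac{\sum_i(l_i+u_i)Y_i}{\sum_i(l_i+u_i)},$$

$$C=\frac{L\sum_iu_i(\|\widetilde Z_i\|+\delta)^\beta+\frac12\sum_i(u_i-l_i)|Y_i-T|+c_\alpha(\sum_iu_i^2)^{1/2}}{\sum_il_i}.$$

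If $\sum_il_i=0$, report the whole line. The first and last terms of $C$ correspond to the radius in [1]. The middle term pays for response dependence.

**Theorem 1 (Finite-sample coverage).** *For every design and every law satisfying (1) and (2), $P(|T-\theta|\le C)\ge1-\alpha$. If $\delta\to0$ and $t=\tau(\mu,2\delta,c_\alpha/\sqrt n)\to0$, then $\phi$ can be chosen from $\mu$ so that, uniformly over $\mathcal P$,*

$$C\le(1+o_p(1))\{t+L(2\delta)^\beta\}.$$

**Proof.** The latent weights $w_i=\phi(Z_i)$ lie in $[l_i,u_i]$. By the definition of $T$,

$$(T-\theta)\sum_iw_i=\sum_iw_i(Y_i-\theta)-\sum_i\Big(w_i-\frac{l_i+u_i}2\Big)(Y_i-T).$$

Conditionally on the latent curves, the Chernoff bound gives $|\sum_iw_i\varepsilon_i|\le c_\alpha(\sum_iw_i^2)^{1/2}$ with probability at least $1-\alpha$. The other terms are bounded by (1), (2), and $l_i\le w_i\le u_i$. This proves coverage.

For the width, take regular $2\delta$-brackets and $\phi=f^{[2\delta]}$. Then $f(Z_i)\le l_i\le u_i\le g(Z_i)$. By (6) with $V=tf$ and $V=tg$, the sample means of $f$ and $g$ tend to one in probability. We also have $|(l_i+u_i)/2-\psi(Z_i)|\le a(Z_i)$ and $n^{-1}\sum_i\psi(Z_i)\varepsilon_i=O_p(t)$. Therefore $T-\theta=O_p(t)$.

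After division by $n$, and up to errors $o_p(t)$, the three terms in the numerator of $C$ are at most

$$\int gb+(1+o_p(1))L(2\delta)^\beta,\qquad \int a,\qquad c_\alpha\|g\|_2/\sqrt n.$$

The first two bounds use (6). The third holds because $n^{-2}\sum_ig(Z_i)^2$ has variance $O(t^5)$. Finally, (5) allows $g$ to be replaced by $\psi$. □

A wrong guess of the design affects only the width. If (2) holds only on an event, the probability that it fails is added to $\alpha$.

## 4. The Minimax Half-Width for an Arbitrary Design

The lower bound splits a regression function into two parts. Reconstruction erases one part, and sampling noise hides the other. We use two classical results.

- **Sion [18].** Minimum and supremum can be interchanged for a function on a product of convex sets that is affine and continuous in each argument, provided the set over which one minimizes is compact.
- **Strassen [19].** If probability measures on a complete separable metric space satisfy $P(E)\le Q(E^s)$ for all closed $E$, then they have a coupling concentrated on pairs at distance at most $s$.

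**Lemma 3 (Least favorable transport).** *Let $0<t<\eta<1$ and $\rho>0$. Suppose that every $\delta$-bracket satisfies*

$$\int\psi\,(b\wedge\eta)+\int a+\rho\|\psi\|_2\ge t\int\psi.\tag{7}$$

*Then there are Borel functions $p$ and $w$ with*

$$t-(b\wedge\eta)\le p\le t,\qquad 0\le w\le t,\qquad \|w\|_2\le\rho,\tag{8}$$

*such that, for $q=p-w$, the measures $(1+q)\mu$ and $(1-q)\mu$ are probabilities and have a coupling concentrated on $\{\|z-z'\|\le2\delta\}$.*

**Proof.** The functions $q=p-w$ allowed by (8) form a convex, weakly compact set $\mathcal Q\subset L^2(\mu)$, and they satisfy $|q|\le\eta$. Let $\mathcal B$ be the convex cone of bounded Lipschitz pairs satisfying (3), now without a sign restriction. Define

$$\Lambda(q;f,g)=\int\{f(1+q)-g(1-q)\}.$$

When $0\le f\le g$, the integrand is nonpositive at every point where $f=0$ or $q\le0$.

Fix $(f,g)\in\mathcal B$. We construct $q\in\mathcal Q$ with $\Lambda(q;f,g)\le0$. Take $p=t-(b\wedge\eta)$ on $\{g>0\}$ and $p=t$ elsewhere. The function $w$ will vanish on $\{g\le0\}$, so the integrand there equals $f-g+t(f+g)\le0$. Consequently, $\Lambda(q;f,g)\le\Lambda(q;f_+,g_+)$.

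If $t^2\mu(f>0)\le\rho^2$, take $w=t\mathbf 1\{f>0\}$. Then $q\le0$ wherever $f_+>0$, which suffices.

Otherwise, consider the brackets $f_s=(sf_+)\wedge t$ and $g_s=(sg_+)\wedge t$. By continuity, some $s>0$ gives $\|\psi_s\|_2=\rho$. Take $w=\psi_s$. By (7),

$$\tfrac12\Lambda(q;f_s,g_s)=\int\psi_s\{t-(b\wedge\eta)\}-\rho\|\psi_s\|_2-\int a_s\le0.$$

Where $sf>t$, we have $w=t$ and hence $q\le0$. Thus $\Lambda(q;(sf-t)_+,(sg-t)_+)\le0$ as well. Adding the two inequalities gives $s\Lambda(q;f_+,g_+)\le0$.

Sion's theorem now supplies one $q\in\mathcal Q$ with $\Lambda\le0$ on all of $\mathcal B$. The pairs $f=g=\pm1$ show that $\int q=0$. For closed $E$, take

$$f=\{1-j\operatorname{dist}(\cdot,E)\}_+,\qquad g=\{1-j\operatorname{dist}(\cdot,E^{2\delta})\}_+,\tag{9}$$

and let $j\to\infty$. This yields $\int_E(1+q)\le\int_{E^{2\delta}}(1-q)$, so Strassen's theorem applies. □

**Theorem 2 (Exact asymptotic half-width).** *Along every admissible sequence, $R_n/\tau_n\to1$.*

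**Proof.** Write $\tau=\tau_n$ and fix $0<\eta<1/2$.

*Upper bound.* Take regular brackets and $\phi=f^{[\delta]}$. Let

$$T=\frac{\sum_i\phi(\widetilde Z_i)Y_i}{\sum_i\phi(\widetilde Z_i)},$$

with $T=0$ if the denominator vanishes. Put $r=(1+3\eta)\tau$ and $\xi_i=\varepsilon_i+b(Z_i)-r$. If $T-\theta>r$, then $\sum_i\phi(\widetilde Z_i)\xi_i\ge0$. Because $|\phi(\widetilde Z_i)-\psi(Z_i)|\le a(Z_i)$, it follows that

$$\frac1n\sum_i\{\psi(Z_i)\xi_i+a(Z_i)|\xi_i|\}\ge0.$$

This event no longer involves the reconstruction. With $S=n^{-1}\sum_i\psi(Z_i)\varepsilon_i$, formula (6) bounds its left side by $S-\rho_n\|\psi\|_2-3\eta\tau+o_p(\tau)$.

The variance of $S$ is at most $\|\psi\|_2^2/n$. The absolute third moments of its summands add to $O(\tau^{7/2})$. Lindeberg's replacement argument, applied to a smooth step of width $\eta\tau$, therefore has error $O(\tau^{1/2})$. Since eventually $\tau\ge\rho_n\|\psi\|_2/2$,

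$$\sup_{\mathcal P}P(T-\theta>r)\le1-\Phi\{(1+\eta/2)\zeta\}+o(1)<\alpha/2.$$

The other tail is symmetric. Hence $R_n\le(1+3\eta)\tau$ eventually.

*Lower bound.* Put $t=(1-2\eta)\tau$ and $\rho=(1-\eta)\rho_n$. Condition (7) holds eventually. Otherwise Lemma 1, applied along a subsequence with $\rho_n$ and $t/(1-\eta)$, would give $\tau\le(1+o(1))t/(1-\eta)$, which is false.

Take $p,w,q$ and the coupling from Lemma 3. Let $\Pi_+$ be the conditional law of the midpoint $(z+z')/2$ given $z$, and let $\Pi_-$ be its conditional law given $z'$. For $s=\pm1$ and $u\in\{p,q\}$, define $P_{s,u}$ by drawing independent triples as follows:

$$Z\sim\mu,\qquad P(Y=y\mid Z)=\frac{1+syu(Z)}2\quad(y=\pm1),\qquad \widetilde Z\sim\Pi_{sY}(Z,\cdot).$$

By (8) and Hoeffding's lemma, $P_{s,p}\in\mathcal P$ with $\theta=st$. Under $P_{s,q}$, the response is a fair sign, and $\widetilde Z$ has the midpoint law given either response. Thus $P_{+,q}$ and $P_{-,q}$ induce the same law of the observations.

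Suppose that an estimator $T$ attains a half-width below $t$ along a subsequence. Under the common law, one of $\{T\le0\}$ and $\{T\ge0\}$ has probability at least $1/2$. By symmetry, assume it is the first. The likelihood ratio of $P_{+,p}$ to $P_{+,q}$ is

$$\mathcal L=\prod_i(1+V_i),\qquad V_i=\frac{Y_iw(Z_i)}{1+Y_iq(Z_i)}.$$

Under $P_{+,q}$, the $V_i$ are centered, $|V_i|\le2t\to0$, and

$$n\mathbb EV_1^2=n\int\frac{w^2}{1-q^2}\le\frac{1-\eta}{1+\eta}\,\zeta^2.$$

Along a further subsequence, the central limit theorem gives $\log\mathcal L\Rightarrow N(-v^2/2,v^2)$ with $0\le v<\zeta$. For $c=e^{-v^2/2}$,

$$P_{+,p}(T\le0)\ge c/2-\mathbb E_{+,q}(c-\mathcal L)_+\longrightarrow\Phi(-v)>\alpha/2.$$

This contradicts the required lower-tail bound at $\theta=t$. Therefore $R_n\ge(1-2\eta)\tau$ eventually. Let $\eta\downarrow0$. □

In the lower bound the target is exact, and each reconstructed curve depends only on its own latent pair. Coordination across the sample therefore has no further first-order cost.

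**Corollary 1 (Isoperimetric floor).** *Fix a design whose support contains the origin. Then*

$$\tau(\mu,\delta,0)=\inf\frac{\int_Eb+\int_Fb+\sigma\mu(F\setminus E)}{\mu(E)+\mu(F)},$$

*where the infimum is over closed sets with $E^{2\delta}\subset F$ and $\mu(F)>0$. If this quantity is positive for all $\delta>0$, then $R_\infty\sim\tau(\mu,\delta,0)$ as $\delta\to0$.*

**Proof.** Integrating over the level sets $E=\{f\ge s\}$ and $F=\{g\ge s\}$ shows that every bracket has objective at least the displayed infimum. Conversely, intersect $E$ and $F$ with centered balls of radii $r$ and $r+2\delta$. Approximate their indicators as in (9), and let $r\to\infty$.

For fixed $\delta$, we have $R_n\downarrow R_\infty$ and $\tau_n\downarrow\tau(\mu,\delta,0)$. Apply Theorem 2 with $n$ growing sufficiently fast as $\delta\to0$. □

## 5. Gaussian Curves of Infinite Rank

Let $X$ be centered Gaussian, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ in an orthonormal basis of the infinite-dimensional space $\mathcal H$. The target is arbitrary, so $\mu=\bigotimes_jN(-x_j,\lambda_j)$.

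Let $\mathcal N$ contain the laws $\nu=\bigotimes_jN(e_j,v_j)$ obtained by replacing finitely many factors of $\mu$ with factors of strictly smaller positive variance. The second moment of $\nu$, and its Fisher information and entropy relative to $\mu$, are

$$M=\sum_j(v_j+e_j^2),\qquad I=\sum_j\Big\{\frac{(1-v_j/\lambda_j)^2}{v_j}+\frac{(e_j+x_j)^2}{\lambda_j^2}\Big\},$$

$$K=\frac12\sum_j\Big\{\frac{v_j}{\lambda_j}-1+\log\frac{\lambda_j}{v_j}+\frac{(e_j+x_j)^2}{\lambda_j}\Big\}.$$

The parameters $(e_j,v_j)_j$ range over a convex set, and all three quantities are convex in them. Define

$$G(\delta,\ell)=\inf\{LM^{\beta/2}+\sigma\delta\sqrt I:\ \nu\in\mathcal N,\ K\le\ell\}.\tag{10}$$

### 5.1. An Isoperimetric Inequality in Small Balls

The next lemma shows that arbitrary weights cannot do appreciably better than Gaussian weights. Bounding a Cheeger constant by the divergence of a vector field is classical [20]. Here the field is the normalized score of a stationary point of $I+\omega^2M+2\kappa K$.

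**Lemma 4 (Gaussian comparison).** *Let $r,J,\ell>0$ and $0<\eta\le1/2$, with $\eta rJ\ge2$. Suppose that no $\nu\in\mathcal N$ satisfies all of $I\le J^2$, $M\le r^2$, and $K\le\ell$. Then every Lipschitz $\phi\ge0$ supported in $\{\|z\|\le(1-\eta)r\}$ satisfies*

$$\int|\nabla\phi|\ge(1-\eta)J\Big\{\int\phi-2e^{-(1-\eta)\ell/2}\|\phi\|_2\Big\}.$$

**Proof.** The points of $\mathbb R^3$ that dominate some $(I,M,2K)$ form a convex set that does not contain $(J^2,r^2,2\ell)$. A separating hyperplane has a nonzero, nonnegative normal. Increase each coordinate of this normal slightly and rescale. We obtain $\omega,\kappa>0$ such that, throughout $\mathcal N$,

$$I+\omega^2M+2\kappa K\ge(1-\eta/2)(J^2+\omega^2r^2+2\kappa\ell).\tag{11}$$

For $j\le N$, define $h_j\in(0,\omega]$, $v_j$, and $e_j$ by

$$h_j^2+\Big(\kappa+\frac2{\lambda_j}\Big)h_j=\omega^2,\qquad \frac1{v_j}=\frac1{\lambda_j}+h_j,\qquad e_j=-\frac{(1+\kappa\lambda_j)x_j}{1+\kappa\lambda_j+\omega^2\lambda_j^2}.$$

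Leave the other factors unchanged. Put $\phi_\nu=d\nu/d\mu$ and $U=-\nabla\log\phi_\nu$. Then $U_j=h_j(z_j-e_j)-d_j$, where $d_j=(e_j+x_j)/\lambda_j$. For a field $W$ in the first $N$ coordinates, write

$$\operatorname{div}_\mu W=\sum_{j\le N}\{\partial_jW_j-(z_j+x_j)W_j/\lambda_j\}.$$

We claim that the quadratic polynomial

$$\mathcal E_N=2\operatorname{div}_\mu U-\|U\|^2+\omega^2\sum_{j\le N}z_j^2+2\kappa\log\phi_\nu\tag{12}$$

is constant. The coefficient of $(z_j-e_j)^2$ is $\omega^2-h_j^2-(\kappa+2/\lambda_j)h_j=0$. The coefficient of $z_j-e_j$ is $2\{(\kappa+1/\lambda_j)d_j+\omega^2e_j\}=0$. There are no mixed terms.

Integration by parts gives $\int\operatorname{div}_\mu U\,d\nu=I$. Averaging (12) under $\nu$ therefore yields

$$\mathcal E_N=I+\omega^2M+2\kappa K-\omega^2\sum_{j>N}(\lambda_j+x_j^2).$$

By (11), we can fix $N$ with $\mathcal E_N\ge(1-\eta)(J^2+\omega^2r^2+2\kappa\ell)$.

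Put $J_1=(1-\eta)J$. Where $\|z\|\le(1-\eta)r$ and $\log\phi_\nu\le(1-\eta)\ell$, identity (12) gives

$$2\operatorname{div}_\mu U-\|U\|^2\ge J_1^2+\eta(1-\eta)(J^2+\omega^2r^2)\ge J_1^2+2\omega.$$

For $0<s<J_1^2$, let $W=U/(\|U\|^2+s)^{1/2}$. Since $h_j\le\omega$, on the same set we have

$$\operatorname{div}_\mu W\ge\frac{\operatorname{div}_\mu U-\omega}{(\|U\|^2+s)^{1/2}}\ge\frac{\|U\|^2+J_1^2}{2(\|U\|^2+s)^{1/2}}\ge(J_1^2-s)^{1/2}.$$

Let $\chi$ be a smooth nonincreasing function of $\log\phi_\nu$ that equals one below $(1-\eta)\ell-1$ and zero above $(1-\eta)\ell$. Its gradient is a nonnegative multiple of $U$, so $\operatorname{div}_\mu(\chi W)\ge\chi\operatorname{div}_\mu W$. Because $\|\chi W\|\le1$, integration by parts in the first $N$ coordinates gives

$$\int|\nabla\phi|\ge\int\phi\operatorname{div}_\mu(\chi W)\ge(J_1^2-s)^{1/2}\int\phi\chi.$$

The Cauchy–Schwarz and Markov inequalities give $\int\phi(1-\chi)\le2e^{-(1-\eta)\ell/2}\|\phi\|_2$. Let $s\downarrow0$. □

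### 5.2. The Half-Width and the Floor

**Theorem 3 (Every Gaussian design and target).** *Fix $0<c_-<1<c_+$. As $n\to\infty$ and $\delta\to0$,*

$$(1-o(1))\,G(\delta,c_+\log n)\le R_n\le(1+o(1))\,G(\delta,c_-\log n).\tag{13}$$

*Moreover, as $\delta\to0$,*

$$R_\infty\sim\inf_{r>0}\{Lr^\beta+\sigma\delta J(r)\},\qquad J(r)^2=\sup_{\omega\ge0}\{\mathcal E(\omega)-\omega^2r^2\},\tag{14}$$

*where*

$$\mathcal E(\omega)=\sum_j\Big\{\frac{2\big(\sqrt{1+\omega^2\lambda_j^2}-1\big)}{\lambda_j}+\frac{\omega^2x_j^2}{1+\omega^2\lambda_j^2}\Big\}.$$

**Proof.** The design has full support, so Theorem 2 lets us work with $\tau_n$.

Let $t=G(\delta,c\log n)$ for a fixed $c>0$. Then $t\to0$, because $M$ can be made arbitrarily small within $\mathcal N$. For fixed $N$ and $M\le\lambda_N/2$, the first $N$ coordinates give

$$I\ge\frac{N^2}{4M},\qquad K\ge\frac N2\Big(\log\frac{\lambda_N}M-1\Big).$$

Apply these bounds to a feasible law in (10) with objective at most $2t$. Since $N$ is arbitrary,

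$$\delta=o(t^{1+1/\beta}),\qquad t=n^{-o(1)}.\tag{15}$$

*Upper bound.* Take $c=c_-$ and a feasible $\nu$ with objective $(1+o(1))t$. Fix $c_-<c'<1$, and use the bracket $f=\phi_\nu\wedge n^{c'}$, $g=f^{[2\delta]}$. Since $\log\phi_\nu$ is concave,

$$2a\le\phi_\nu(e^{2\delta\|U\|}-1),\qquad U=-\nabla\log\phi_\nu.$$

Under $\nu$, the vector $U$ is Gaussian with $\mathbb E\|U\|^2=I$. Hence $\|U\|/\sqrt I$ has uniformly sub-Gaussian tails. As $\delta\sqrt I\to0$, it follows that $\int(a/\phi_\nu)^2d\nu\le(1+o(1))\delta^2I$. The Cauchy–Schwarz and Jensen inequalities now give

$$\int a\le(1+o(1))\delta\sqrt I,\qquad \int\psi b\le(1+o(1))LM^{\beta/2}.$$

Under $\nu$, the variable $\log\phi_\nu$ has mean $K$ and variance

$$\sum_j\Big\{\tfrac12(1-v_j/\lambda_j)^2+v_j(e_j+x_j)^2/\lambda_j^2\Big\}\le2K.$$

Chebyshev's inequality gives $\int f\to1$, and hence $\int\psi\to1$. Finally, $\rho_n\|\psi\|_2=O(n^{(c'-1)/2})=o(t)$ by (15). Thus $\tau_n\le(1+o(1))t$.

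*Lower bound.* Take $c=c_+$ and $\ell=c_+\log n$. Let $\phi$ be given by Lemma 2, so that $\|\phi\|_2=o(\sqrt n)$. Fix a large integer $k$ such that $\eta=1/k$ satisfies $(1-\eta)c_+\ge1$. The functions

$$\chi_i=\big(1-|\max(kb/t,1)-i|\big)_+,\qquad i\ge1,$$

sum to one. On the support of $\chi_i$ we have $(i-1)t/k\le b\le(i+1)t/k$.

For $i\le k-4$, define $r_i$ and $J_i$ by

$$Lr_i^\beta=(i+2)t/k,\qquad \delta J_i=(k-i-3)t/k.$$

Then $\chi_i$ is supported in $\{\|z\|\le(1-\eta)r_i\}$. We have $Lr_i^\beta+\delta J_i<t$, and $r_iJ_i\to\infty$ by (15). Hence Lemma 4 applies to $\phi\chi_i$. Also $\delta\operatorname{Lip}(\chi_i)=O(\delta t^{-1/\beta})=o(t)$. The product rule therefore gives

$$\int\chi_i(\phi b+\delta|\nabla\phi|)\ge(1-\eta)(1-4\eta)\,t\int\phi\chi_i-o(t).$$

For $i>k-4$, the same bound holds without an error term, because $b\ge(1-4\eta)t$ on the support of $\chi_i$. Summing over $i$ and letting $k\to\infty$ proves (13).

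*The floor.* As $\ell\to\infty$, $G(\delta,\ell)$ decreases to $G(\delta,\infty)$. This limit is positive, since $I\ge1/(4M)$ for small $M$. Letting $n$ grow sufficiently fast in (13) gives $R_\infty\sim G(\delta,\infty)$.

The function $J(r)^2=\inf\{I:M\le r^2\}$ is finite, nonincreasing, and convex in $r^2$. Coordinatewise minimization gives $\inf_{\mathcal N}(I+\omega^2M)=\mathcal E(\omega)$. Convex duality yields (14). □

**Corollary 2 (Polynomial eigenvalues).** *Suppose that $\lambda_j\sim\lambda_*j^{-\gamma}$ with $\gamma>1$, and that $N^{-1}\sum_{j\le N}x_j^2/\lambda_j\to\vartheta<\infty$. Put $\bar\gamma=(\gamma+1)/(\gamma-1)$ and*

$$E_0=\lambda_*^{1/\gamma}\int_0^\infty\Big\{2\big(\sqrt{1+y^{2\gamma}}-y^\gamma\big)+\frac{\vartheta y^\gamma}{1+y^{2\gamma}}\Big\}dy,\qquad J_0^2=\bar\gamma^{\bar\gamma}\Big(\frac{E_0}{1+\bar\gamma}\Big)^{1+\bar\gamma}.$$

*As $n\to\infty$ and $\delta\to0$ at any relative speed,*

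$$R_n\sim G(\delta,\log n)\asymp(\log n)^{-\beta(\gamma-1)/2}+\delta^{\beta/(\beta+\bar\gamma)},\tag{16}$$

$$R_\infty\sim\Big(1+\frac\beta{\bar\gamma}\Big)L\Big(\frac{\bar\gamma J_0\sigma\delta}{\beta L}\Big)^{\beta/(\beta+\bar\gamma)}.\tag{17}$$

**Proof.** Put $N=(\lambda_*\omega)^{1/\gamma}$. The measures assigning mass $x_j^2/(N\lambda_j)$ to $j/N$ converge vaguely to $\vartheta\,dy$, and they give mass $O(y)$ to $[0,y]$. In the variable $y=j/N$, the two parts of $\mathcal E(\omega)/(\omega N)$ are Riemann sums whose integrands are $O(1\wedge y^{-\gamma})$. Thus $\mathcal E(\omega)\sim E_0\omega^{1+1/\gamma}$. Maximizing in (14) gives $J(r)\sim J_0r^{-\bar\gamma}$, and minimizing over $r$ gives (17).

For the order in (16), let $N$ be an integer and take $e_j=0$ and $v_j=\lambda_N/2$ for $j\le N$. Summation over dyadic blocks gives $\sum_{j>N}x_j^2=O(N^{1-\gamma})$. Hence

$$M=O(N^{1-\gamma}),\qquad I=O(N^{1+\gamma}),\qquad K=O(N).$$

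Optimizing over $N\le c\ell$, for a small constant $c$, gives the upper bound.

Conversely, each coordinate with $v_j\le\lambda_j/2$ contributes more than $1/11$ to $K$. Thus $K\le\ell$ forces $M\ge\frac12\sum_{j>11\ell}\lambda_j$. Together with $G(\delta,\ell)\ge G(\delta,\infty)$, this gives the lower bound.

It remains to close the gap in (13). Mix the parameters of near minimizers at levels $(1+\eta)\ell$ and $\ell/2$, with weights $1-4\eta$ and $4\eta$. Convexity of $M$, $I$, and $K$ gives

$$G(\delta,(1-\eta)\ell)\le G(\delta,(1+\eta)\ell)+(4\eta)^{\beta/2}G(\delta,\ell/2).$$

The order just proved shows that $G(\delta,\ell/2)=O(G(\delta,\ell))$. Let $\eta\downarrow0$. □

The mean curve and all Cameron–Martin targets have $\vartheta=0$. By the strong law, almost every newly drawn curve has $\vartheta=1$.

For Brownian motion in $L^2[0,1]$, we have $\gamma=2$ and $\lambda_*=\pi^{-2}$. With $\beta=1$, formula (17) becomes

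$$R_\infty\sim\frac2{3^{3/8}}\Big\{\frac{\Gamma(1/4)^2}{3\pi^{3/2}}+\frac{\vartheta}{2\sqrt2}\Big\}^{1/2}L^{3/4}(\sigma\delta)^{1/4}.$$

The constant is approximately $1.175$ at the zero curve and $1.415$ at a typical curve.

By (16), the exact-curve order $(\log n)^{-1/2}$ is retained if and only if $\delta=O((\log n)^{-2})$. When the reconstruction ignores the responses, Corollary 2 of [1] shows that $\delta=O((\log n)^{-1/2})$ is enough. At the tolerance $\delta=(\log n)^{-1/2}$, response dependence raises the minimax half-width to order $(\log n)^{-1/8}$.

## 6. Finite-Rank Curves and Threshold Weights

Suppose that $\mu$ is carried by a $d$-dimensional subspace, where it has a density that is continuous at the origin with value $p_0>0$. Define

$$r_0=\Big\{\frac{(d+\beta)\sigma\delta}{\beta L}\Big\}^{1/(\beta+1)},\qquad b_\delta(z)=L(\|z\|\vee r_0)^\beta+\frac{(d-1)\sigma\delta}{\|z\|\vee r_0}.$$

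**Theorem 4 (Corrected threshold formula).** *Let $t$ solve*

$$np_0\int_{\mathbb R^d}(t-b_\delta)_+^2\,dz=\sigma^2\zeta^2.$$

*Then $R_n\sim t$ as $n\to\infty$ and $\delta\to0$. This half-width is attained asymptotically by weights proportional to $\{t-b_\delta(\widetilde Z_i)\}_+$.*

**Proof.** We have $t\to0$, so the support of $\phi_*=(t-b_\delta)_+$ shrinks to the origin. So do the supports in Lemma 2. We may therefore replace $\mu$ by $p_0\,dz$, at the cost of factors $1+o(1)$.

With $y=\min(\|z\|/r_0,1)$, put

$$W(z)=\frac{(1+\beta)y-y^{1+\beta}}{\beta}\,\frac z{\|z\|}.$$

Then $\|W\|\le1$, and differentiation gives $\delta\operatorname{div}W=b_\delta-b$. For Lipschitz $\phi\ge0$ with compact support, integration by parts and the Cauchy–Schwarz inequality yield

$$\int\phi b+\delta\int|\nabla\phi|+\rho_n\|\phi\|_2\ge\int\phi b_\delta+\rho_n\|\phi\|_2\ge t\int\phi.$$

Lemma 2 gives $\tau_n\ge(1-o(1))t$.

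The function $\phi_*$ is radially nonincreasing and is constant on $\{\|z\|\le r_0\}$. Both inequalities are therefore equalities for $\phi_*$. Its level sets are balls of radius at least $r_0$, and $\delta/r_0\to0$.

Decreasing and increasing each radius by $\delta$ produces a bracket with $\int a\sim\delta\int|\nabla\phi_*|$. The other terms of (4) change by factors $1+o(1)$, so $\tau_n\sim t$. Since $\int\phi_*\ge\rho_n^2/t$, the normalized bracket has $\sup g=O(nt^2)$ and is regular. The proof of Theorem 2 now applies to these weights. □

The threshold equation of [1,2] thus keeps its form after $b$ is replaced by $b_\delta$. The optimal weights acquire a flat top of radius $r_0$. When sampling noise is negligible, they become uniform on that ball, and the half-width is asymptotic to $d(1+1/\beta)\sigma\delta/r_0$.

## 7. Discussion

The floor has exponent $\beta/(\beta+1)$ in every finite dimension. For every Gaussian design covered by Theorem 3 it is of strictly larger order, by the argument for (15). With polynomial eigenvalues, its exponent depends on the roughness of the curves. An analysis at a fixed finite rank therefore understates the cost of response dependence.

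The optimality statements concern fixed-length intervals with equal tail bounds, under the smoothness and noise conditions of [1]. Smoothness is measured from the target, and the least favorable responses are binary. A known noise law, or a Hölder condition between all pairs of curves, may permit shorter intervals. A particular supervised reconstruction may also be much less harmful than the worst one.

The optimal weights use the design. Theorem 1 needs no such knowledge for coverage, but we do not prove sharp adaptation to an unknown design. All results require valid values of $L$, $\beta$, $\sigma$, and $\delta$. We report no simulations, and the logarithmic asymptotics may be approached slowly.

## 8. Conclusions

When reconstruction may use the responses, the shortest interval is determined by bias, standard error, and the boundary measure of the weights. This description is asymptotically exact for every design along which the half-width in (4) and the tolerance vanish. For Gaussian curves it reduces to a calculation with the covariance eigenvalues and the coordinates of the target. For Lipschitz regression on Brownian curves, the cost of a tolerance $\delta$ rises from order $\delta$ to order $\delta^{1/4}$.
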